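# Sharpening the Union Bound for Finite Hypothesis Classes: Parities Are the Worst Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much distribution-independent risk bounds can gain over the union bound. First, we consider $N$ classifiers of risk at least $r$ and $m$ examples, for which the union bound gives $\delta=N(1-r)^m$. We show that the probability that some classifier is consistent is at most $1-\prod_{i\ge0}(1-\delta r(1-r)^i)_+$, up to an explicit vanishing error. Linear forms over a finite field attain this value. Second, we treat all empirical risks at once. When $(\ln N)/m\to\kappa$, the binomial tail inversion bound of nominal level $\delta$ has worst-case failure probability $\delta-\delta^2/2+o(\delta^2)$, unless $e^\kappa$ is a prime power $q$. In that case the sharp coefficient is $1/(q+1)$.

## 1. Introduction

The Occam's razor bound of Blumer et al. (1987) controls a class of $N$ classifiers by giving each one a failure probability of $\delta/N$. Langford (2005) combined this idea with the inversion of the binomial tail, which loses nothing for a single classifier. Leboeuf, LeBlanc and Marchand (2021) carried the approach over to VC classes by inverting the hypergeometric tail. In reviewing the few inequalities left in their proof, they count the replacement of a maximum by a sum among the costly ones. They suggest that improving on these requires distribution-dependent complexity measures.

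This raises a basic question: *what is the exact price of taking a maximum over $N$ classifiers when nothing is known about the distribution?* The union bound gives a failure probability of at most $\delta$. Classifiers with independent errors fail with probability about $1-e^{-\delta}$. Since these agree to first order, the razor is regarded as sharp (Langford, 2005; Blanchard and Fleuret, 2006) and serves as a benchmark for PAC-Bayesian bounds (Foong et al., 2021). To our knowledge, the true worst case has not been located between the two values.

For Gaussian statistics, independence is essentially the worst case. This was shown by Slepian (1962) for nonnegative correlations and by Šidák (1967) for two-sided deviations. For one-sided deviations under arbitrary correlations, it follows, up to a small rescaling, from Mulgund's (2026) resolution of the weak simplex conjecture. For general events, even pairwise independent ones, the union bound is asymptotically attained (Ramachandra and Natarajan, 2020).

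We show that classifiers follow neither pattern. For consistent classifiers, we replace the union bound by an Euler product and prove that parities are asymptotically the worst class at every sample size. For arbitrary empirical risks, we find the worst case exactly when $\ln N=o(m)$, and to second order in $\delta$ when $\ln N\sim\kappa m$. At that order, a class can be worse than an independent one if and only if $e^\kappa$ is a prime power. The gain on the scale of risks is small, and our matching examples show that it cannot be made larger.

Section 2 fixes the notation. Section 3 proves the main bound and examines its tightness. Section 4 extends the analysis to the hypergeometric setting and to nonzero empirical risks. Section 5 gives numerical values.

## 2. Definitions and Notation

Let $S$ consist of $m$ i.i.d. examples from a distribution $\mathcal D$, and let $\mathcal H$ be a class of $N$ classifiers. We write $\xi_h$ for the indicator that $h$ errs on an example, $R_{\mathcal D}(h)=\mathbb E\xi_h$ for its risk, and $k_S(h)$ for its number of errors on $S$. Correlations between classifiers always refer to the $\xi_h$.

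Only the joint law of the $\xi_h$ matters. We may therefore *thin* a classifier by forgiving each of its errors independently with a fixed probability. This lowers its risk to any prescribed value and can only decrease $k_S(h)$.

Let $\mathrm{Bin}(k,m,r)$ be the binomial distribution function. Let $\overline{\mathrm{Bin}}(k,m,\alpha)$ be the value of $r$ at which it equals $\alpha$, or $1$ if $k=m$. The *Occam bound* states that, with probability at least $1-\delta$,
$$\forall h\in\mathcal H,\qquad R_{\mathcal D}(h)\le\overline{\mathrm{Bin}}(k_S(h),m,\delta/N).$$

**Definition (Euler product).** For $r\in(0,1)$ and $p=1-r$, let
$$\Pi(z)=\prod_{i\ge0}(1-zp^i),\qquad \Pi_+(z)=\Pi(\min\{z,1\}),\qquad \Phi_r(\delta)=1-\Pi_+(r\delta).$$

On $[0,1]$, $\Pi$ is a product of nonnegative decreasing affine functions, so its derivatives alternate in sign. Hence $\Pi_+$ is convex and nonincreasing, while $\Phi_r$ is concave, nondecreasing and $1$-Lipschitz. For $\delta>0$,
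$$1-e^{-\delta}<\Phi_r(\delta)<\delta,\qquad \Phi_r(\delta)=\delta-\frac{p}{1+p}\,\delta^2+O(\delta^3).$$

## 3. The Euler Product Bound

Reveal the examples one at a time and watch the set of consistent classifiers shrink. The union bound tracks only its expected size. Since the examples are identically distributed, two classifiers that have survived together for a long time are unlikely to be negatively correlated. The size of the set must therefore fluctuate, and we compute what this fluctuation is worth.

### 3.1 The Main Bound

**Theorem 1 (Euler product bound).** *Let $r\in(0,1)$, $p=1-r$ and $\delta=Np^m$. For any distribution $\mathcal D$ and any integer $0\le j<m$,*
$$\mathbb P\big[\exists h\in\mathcal H:\ R_{\mathcal D}(h)\ge r,\ k_S(h)=0\big]\le\Phi_r\Big(\frac{\delta}{1-p^{j+1}}\Big)+\frac{j\,\delta^2}{2(m-j)}.$$

For fixed $r$ and $\delta$, the right-hand side tends to $\Phi_r(\delta)$ when $1\ll j\ll m$. The proof uses the potential
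$$f_\pi(x)=\frac{\Pi_+(\pi(p+rx))}{\Pi(\pi p)},\qquad 0<\pi\le1.$$
Here $x$ is the number of survivors, and $\pi$ is the chance that a given one survives the remaining examples. Note that $f_1(0)=1$ and $f_1(x)=0$ for $x\ge1$.

**Lemma 2.** *Let $F_1,\dots,F_n$ be events of probability $p$, and let $X$ count those that occur. For $0<\pi\le p$,*
$$\mathbb E f_{\pi/p}(X)\ge f_\pi(n)-\frac e2\Big(\frac\pi p\Big)^2\sum_{a\ne b}\big(p^2-\mathbb P[F_a\cap F_b]\big)_+.$$

*Proof.* Let $z=\pi(p+rn)$. If $z\ge1$, then $f_\pi(n)=0$ and there is nothing to prove, so assume $z<1$. Put $W=(\pi/p)(p+rX)\in[0,z/p]$ and $C=\sum_{a\ne b}(\mathbb P[F_a\cap F_b]-p^2)$. Then
$$W-z=\frac{r\pi}{p}\big(X-p(n-1)\big),\qquad W-\frac zp=\frac{r\pi}{p}(X-n).$$
Since $\mathbb EX=np$ and $\operatorname{Var}X=npr+C$, we get
$$\mathbb E[W-z]=r\pi,\qquad \mathbb E[(W-z)(W-z/p)]=(r\pi/p)^2C.\tag{1}$$

We bound $\Pi$ by a tangent parabola, a device going back to Bennett (1962) and Hoeffding (1963). Write $\Pi(w)=(1-w)\Theta(w)$, where $\Theta(w)=\Pi(pw)$ has derivatives of alternating signs on $[0,1/p]$. For $w\in[0,z/p]$, Leibniz's rule for divided differences gives
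$$\Pi[z,z,z/p,w]=(1-z)\,\Theta[z,z,z/p,w]-\Theta[z,z/p,w]\le0.$$
The remainder of Hermite interpolation at $z,z,z/p$ is this number times $(w-z)^2(w-z/p)$, so it is nonnegative. Moreover, $\Pi(z/p)=(1-z/p)\Pi(z)$ gives $\Pi[z,z/p]=-\Pi(z)/r$. Therefore, on $[0,z/p]$,
$$\Pi_+(w)\ge\Pi(w)\ge\Pi(z)-\frac{\Pi(z)}r(w-z)+\alpha\,(w-z)(w-z/p),$$
where
$$\alpha=\frac{\Pi[z,z/p]-\Pi'(z)}{z/p-z}=\frac pr\sum_{i\ge0}p^{2i}\frac{\Pi(z)}{1-zp^i}\ge0.$$
Take expectations using (1), and divide by $\Pi(\pi)=(1-\pi)\Pi(\pi p)$. This yields
$$\mathbb Ef_{\pi/p}(X)\ge f_\pi(n)+\frac{r^2\alpha}{\Pi(\pi)}\Big(\frac\pi p\Big)^2C.$$

If $n\le1$, then $C=0$. Otherwise $pz\ge\pi(1-r^2)$. Using $\Pi(z)/(1-zp^i)\le\Pi(pz)$ and $1-\pi p^i\ge r$, we find
$$\frac{r^2\alpha}{\Pi(\pi)}\le\frac p{1+p}\prod_{i\ge0}\Big(1+\frac{r^2\pi p^i}{1-\pi p^i}\Big)\le\frac{e^\pi}2\le\frac e2.\qquad\blacksquare$$

*Proof of Theorem 1.* Discard the classifiers of risk below $r$, and thin the others to risk exactly $r$. Let $X_t$ count those that are correct on the first $t$ examples. Set $u_t=\mathbb Ef_{p^{m-t}}(X_t)$, so that $u_m=\mathbb P[X_m=0]$.

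Let $\lambda_{hh'}$ be the probability that $h$ and $h'$ are both correct on one example. The pair survives $t$ examples with probability $\lambda_{hh'}^t$. Applying Lemma 2 conditionally on the first $t\ge1$ examples gives
$$u_{t+1}\ge u_t-\frac e2\,p^{2(m-t-1)}\sum_{h\ne h'}\lambda_{hh'}^t(p^2-\lambda_{hh'})_+\ge u_t-\frac{\delta^2}{2t},$$
because
$$\max_{\lambda\ge0}\lambda^t(p^2-\lambda)=\frac{p^{2t+2}\,t^t}{(t+1)^{t+1}}\le\frac{p^{2t+2}}{et}.$$
Summing over the last $j$ steps, we obtain $u_m\ge u_{m-j}-j\delta^2/(2(m-j))$.

Finally, let $a=p^{j+1}$. Jensen's inequality and $\mathbb EX_{m-j}\le\delta p^{-j}$ give
$$u_{m-j}\ge\frac{\Pi_+(a+r\delta)}{\Pi(a)}=\prod_{i\ge0}\Big(1-\frac{r\delta p^i}{1-ap^i}\Big)_+\ge\Pi_+\Big(\frac{r\delta}{1-a}\Big),$$
which proves the theorem. $\blacksquare$

### 3.2 The Tightness of Theorem 1

Let $q$ be a prime power. Draw instances $x$ uniformly from $\mathbb F_q^d$ and label them $0$. The *linear class* has one classifier $x\mapsto a\cdot x$ for each nonzero $a$ up to scaling. For $q=2$, these are the nonempty parities. The class has $N=(q^d-1)/(q-1)$ pairwise independent members, each of risk $r=1-1/q$.

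Some member is consistent exactly when the instances fail to span $\mathbb F_q^d$. This has probability
$$P_{\rm lin}=1-\prod_{i=m-d+1}^m(1-q^{-i})$$
for $m\ge d$, and $P_{\rm lin}=1$ for $m<d$.

**Theorem 3 (Extremality of the linear class).**

1. *If $N$ classifiers have risk $r$ and nonnegative correlations, then one of them is consistent with probability at most $1-f_{p^m}(N)$. The linear class attains equality for every $m$.*
2. *For any $(q^d-1)/(q-1)$ classifiers of risk at least $1-1/q$, one of them is consistent with probability at most $P_{\rm lin}+O(\log d/d)$, uniformly in $m$ and $\mathcal D$.*

*Proof.* With nonnegative correlations, the error term of Lemma 2 vanishes, so $u_m\ge u_0=f_{p^m}(N)$. For the linear class, $p+rN=q^{d-1}$. Thus
$$f_{p^m}(N)=\frac{\Pi_+(q^{d-1-m})}{\Pi(q^{-m-1})}=1-P_{\rm lin}.$$

For the second claim, we may assume $m\ge d$, so that $\delta<1$. Comparing factors gives $f_{p^m}(N)\le\Pi_+(r\delta)$, that is, $\Phi_r(\delta)\le P_{\rm lin}$. Now apply Theorem 1 with $j=\lceil\log_2d\rceil$. $\blacksquare$

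Identical distribution of the examples is essential. Suppose instead that the $i$-th example is a fixed point $x_i$ with a fair random label. Among $N$ distinct labelings of $x_1,\dots,x_m$, one is then consistent with probability exactly $N2^{-m}$.

### 3.3 The Window Size Trade-off

The parameter $j$ is the number of final examples over which fluctuations are collected. A longer window captures more of them, but admits more negatively correlated pairs. Taking $j=\lceil(\ln m)/r\rceil$, provided this is at most $m/2$, gives
$$\Phi_r(\delta)+O\Big(\frac\delta m+\frac{\delta^2\ln m}{rm}\Big).$$
The event being bounded does not involve $j$, so $j$ may also be optimized numerically.

## 4. More Results Beyond the Union Bound

### 4.1 The Hypergeometric Bound Revisited

After symmetrization, Leboeuf et al. (2021) face $N$ error patterns on $m+m'$ points, where $m'$ is the ghost sample size. A pattern with $K$ errors is missed by a random $m$-subset with probability $\mathrm{Hyp}(0,m,K,m+m')=\binom{m+m'-K}{m}/\binom{m+m'}{m}$. Their sum over patterns admits the same improvement.

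**Corollary 4.** *Let $m,m'\to\infty$ with $K/m'\to r\in(0,1)$ and $N\,\mathrm{Hyp}(0,m,K,m+m')\to\delta$. Given any $N$ subsets of $m+m'$ points, each of size at least $K$, a uniformly random $m$-subset misses one of them with probability at most $\Phi_r(\delta)+o(1)$.*

*Proof.* Shrink the subsets to size $K$, fix an integer $u\ge2$, and draw the first $m-u$ points. Each of the $X$ subsets not yet hit occupies a fraction $r'=K/(m'+u)\to r$ of the remaining points. The variable $\delta'=X(1-r')^u$ satisfies $\mathbb E\delta'\to\delta$.

Drawing the last $u$ points with replacement can only increase the chance of a miss. We may thus apply Theorem 1 with $u$ examples and $j=\lfloor\sqrt u\rfloor$. Its factor $\delta'^2$ may be replaced by $\delta'/r'$, since the bound is trivial when $\delta'\ge1/r'$. The result is concave in $\delta'$. Apply Jensen's inequality, pass to the limit, and let $u\to\infty$. $\blacksquare$

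### 4.2 A Bound for All Empirical Risks

Fix $\rho\in(0,1)$, such as the risk of random guessing. We say that the Occam bound *fails* if it reports a wrong value below $\rho$:
$$\exists h\in\mathcal H,\qquad\overline{\mathrm{Bin}}(k_S(h),m,\delta/N)<\min\{R_{\mathcal D}(h),\rho\}.$$
For $\delta\in(0,1)$, let $\Psi_\kappa(\delta)$ be the supremum of the upper limit of the failure probability, over all sequences of classes and distributions with $N\to\infty$ and $(\ln N)/m\to\kappa$. We assume $0\le\kappa\le\ln\frac1{1-\rho}$, since for larger $\kappa$ no value below $\rho$ is reported.

**Theorem 5.** *We have $\Psi_0(\delta)=1-e^{-\delta}$. For every $\kappa$,*
$$1-e^{-\delta}\le\Psi_\kappa(\delta)\le\delta-\frac{1-\rho}{(2-\rho)^2}\,\delta^2.$$

So the nominal level $\delta$ is never attained in the limit. When $\ln N=o(m)$, Šidák's correction, which replaces $\delta$ by $\ln\frac1{1-\delta}$, is asymptotically valid and optimal for all large classes. The proof is in Appendix B.

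### 4.3 A Prime Power Dichotomy

The linear class is worse than an independent one. The next result says that, to second order, this can happen only at the growth rates of finite vector spaces.

**Theorem 6.** *Let $\kappa>0$ and $\delta\to0$.*

1. *If $e^\kappa$ is not a prime power, then $\Psi_\kappa(\delta)=\delta-\frac12\delta^2+o(\delta^2)$.*
2. *If $e^\kappa=q$ is a prime power, then $\Psi_\kappa(\delta)\le\delta-\frac1{q+1}\delta^2+o(\delta^2)$, with equality along the sequence $\delta=q^{-i}/(q-1)$.*

To beat independence, a class needs many triples in which any two classifiers being correct forces the third to be correct. Appendix C shows that such triples generate dense matroids, which must contain projective geometries by a theorem of Geelen, Kung and Whittle (2009). Appendix D deduces Theorem 6.

## 5. Numerical Comparison to Other Bounds

The table compares failure probabilities at four nominal levels.

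| | $\delta=1/16$ | $\delta=1/4$ | $\delta=1/2$ | $\delta=1$ |
|---|---|---|---|---|
| Union bound | 0.0625 | 0.2500 | 0.5000 | 1.0000 |
| $\Phi_{1/2}$, attained by parities in the limit | 0.0612 | 0.2299 | 0.4224 | 0.7112 |
| Theorem 1 with $r=0.1$, $m=2000$, $j=70$ | 0.0608 | 0.2237 | 0.4023 | 0.6605 |
| $\Phi_{0.1}$ | 0.0607 | 0.2225 | 0.3975 | 0.6421 |
| Independent classifiers, $1-e^{-\delta}$ | 0.0606 | 0.2212 | 0.3935 | 0.6321 |

At $m=2000$ and $r=0.1$, Theorem 1 closes about nine tenths of the gap between the union bound and independence. At $r=1/2$, the remaining gap cannot be closed. For small $\delta$, the corresponding change in a risk bound is of order $\delta/m$.

## 6. Conclusion

We replaced the union bound for consistent classifiers by an Euler product, which finite geometries attain. For all empirical risks, we found the exact worst case when $\ln N=o(m)$, and its sharp second-order coefficient otherwise.

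Our results do not determine $\Psi_\kappa(\delta)$ at fixed $\delta$ when $\kappa>0$. In particular, we leave open whether it equals $1-e^{-\delta}$ for every $\kappa<\ln2$.

## Appendix A. Reduction to the last examples

Limits here are taken as $N\to\infty$ with $\delta$ fixed. Put $\pi=\delta/N$, $\Lambda=\ln(1/\pi)$ and $p_0=1-\rho$.

For each $h$, let $k_h$ be the largest $k$ with $\overline{\mathrm{Bin}}(k,m,\pi)<\min\{R_{\mathcal D}(h),\rho\}$. A classifier with no such $k$ cannot cause a failure. We replace it by a copy of one that can; if there is none, there is nothing to prove. Thin $h$ to risk $r_h=\overline{\mathrm{Bin}}(k_h,m,\pi)<\rho$. Failure then implies one of the events
$$A_h=\{k_S(h)\le k_h\},\qquad\mathbb P[A_h]=\pi.$$

Let $\hat r_h=k_h/m$ and $\Delta_h=r_h-\hat r_h$, which is positive once $\pi<1/2$. Let $\mathrm{kl}_h=\mathrm{kl}(\hat r_h\|r_h)$ be the binary relative entropy. The inequality of Zubkov and Serov (2013) and Chernoff's bound give, for a standard normal $Z$,
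$$\mathbb P\big[Z\ge\sqrt{2m\,\mathrm{kl}_h}\,\big]\le\mathrm{Bin}(k_h,m,r_h)\le e^{-m\,\mathrm{kl}_h}.$$
Hence, uniformly in $h$,
$$m\,\mathrm{kl}_h=(1+o(1))\Lambda,\qquad\text{and also}\qquad \mathrm{kl}_h\le\chi_h:=\frac{\Delta_h^2}{r_h(1-r_h)}.\tag{2}$$

Call the last $j$ examples the *window*, and the others the *past*. Let $x_h$ be $k_h$ minus the number of past errors of $h$. Define the *weight*
$$w_h=\mathbb P[A_h\mid\text{past}]=\mathrm{Bin}(x_h,j,r_h).$$
For any function $\varphi$, we have $\mathbb E[w_h\varphi(x_h)]=\pi\,\mathbb E[\varphi(x_h)\mid A_h]$.

On $A_h$, write $x_h=Y+G$, where $Y$ counts the errors in the window and $G=k_h-k_S(h)\ge0$. Given $G$, the variable $Y$ is hypergeometric. For $i\le k_h$, the binomial probability at $i-1$ is at most $\hat r_h/r_h$ times that at $i$, so $G$ has geometric tails. Consequently,
$$\mathbb E[G\mid A_h]\le\frac{r_h}{\Delta_h},\qquad\mathbb E[Y\mid G]=\frac{j(k_h-G)}m,\qquad\operatorname{Var}[Y\mid G]\le jr_h.\tag{3}$$

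**Lemma 7.** *If $j/m\to0$ and $\gamma>0$ is fixed, the sum of $\mathbb E[w_hw_{h'}]$ over all pairs with correlation at most $-\gamma$ tends to $0$.*

*Proof.* Consider the likelihood ratio
$$L_h=1+\frac{\Delta_h(r_h-\xi_h)}{r_h(1-r_h)}\ge0.\tag{4}$$
It has mean $1$, and on $A_h$ its product over the sample is at least $e^{m\,\mathrm{kl}_h}$. So $w_h$ is at most $e^{-m\,\mathrm{kl}_h}$ times its product over the past. For the pairs considered, $\mathbb E[L_hL_{h'}]\le1-\gamma\sqrt{\chi_h\chi_{h'}}$. By (2), each term of the sum is at most $\pi^2e^{-(\gamma-o(1))\Lambda}$. There are at most $N^2=\delta^2/\pi^2$ terms. $\blacksquare$

## Appendix B. Proof of Theorem 5

For the lower bound, choose $N$ and $m$ with $N<\delta p_0^{-m}$. Take independent classifiers with risk just above $1-(\delta/N)^{1/m}<\rho$. The bound fails if one of them is consistent, and this probability can be made to tend to $1-e^{-\delta}$.

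For the upper bounds, fix constants $J,\eta,n,\gamma$ and take $j=\lceil Jm/\Lambda\rceil$. Then $j/m\to0$.

**Small weights are negligible.** Given $A_h$, the error sequence of $h$ is exchangeable and has relative entropy $\Lambda$ from the product law. By superadditivity, its restriction to the window has relative entropy at most $\Lambda/\lfloor m/j\rfloor=O_J(1)$.

On $A_h$, the inequality $w_h\le\eta$ implies $\mathrm{Bin}(Y,j,r_h)\le\eta$. The latter event has probability at most $\eta$ under the product law. Data processing then gives
$$\mathbb E\sum_hw_h\mathbb 1[w_h\le\eta]\le\frac{O_J(1)}{\ln(1/\eta)}.\tag{5}$$

**Large weights are negligible.** Let $Y'$ be an independent binomial variable with parameters $j$ and $r_h$. By (3) and the inequalities of Chebyshev and Markov,
$$\mathbb E[w_h\mid A_h]=\mathbb P[Y'-Y\le G\mid A_h]\le\mathbb P\Big[Y'-Y\le\tfrac{j\Delta_h}2\,\Big|\,A_h\Big]+\mathbb P\Big[G>\tfrac{j\Delta_h}2\,\Big|\,A_h\Big]\le\frac{10r_h}{j\Delta_h^2}.$$
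With (2), this gives
$$\mathbb E\sum_hw_h^2\le\frac{10+o(1)}{p_0J}.\tag{6}$$

Let $V=\{h:w_h>\eta\}$. By Markov's inequality and Lemma 7, with probability at least $1-\delta/(\eta n)-o(1)$, we have $|V|\le n$ and all correlations in $V$ exceed $-\gamma$. Fix such a past.

Let $w_h(t)$ be the probability of $A_h$ after $t$ examples of the window have been revealed. Its next increment is $-y_h$, where $y_h=b_h(\xi_h-r_h)$ and $b_h$ is a binomial point probability with $j-t-1$ trials. Let $\sigma_h^2$ be the conditional variance of $y_h$. The conditional covariances are at least $-\gamma\sigma_h\sigma_{h'}$, and $\sum_t\mathbb E\sigma_h^2\le1$. So their negative parts, summed over all pairs and steps, have expectation at most $\gamma n^2$.

Write $s(t)=\sum_{V}w_h(t)$ and $Q(t)=\sum_Vw_h(t)^2$. Let $P_V$ be the probability, given the past, that no $A_h$ with $h\in V$ occurs.

**General $\kappa$.** Let $c=p_0/(1+p_0)^2$. The polynomial $1-s+cs^2$ has roots $1+p_0$ and $(1+p_0)/p_0$. Let $\psi(s)$ equal this polynomial up to the first root, and $0$ afterwards. We claim that
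$$P_V\ge\psi(s(0))-Q(0)-\gamma n^2.\tag{7}$$

We may assume $s(0)<1+p_0$. Stop the process $1-s+c(s^2-Q)$ when $s$ first reaches $1+p_0$, or else at the end of the window.

- In the first case the process is nonpositive, because $s(t+1)\le s(t)/p_0$.
- In the second case $s=Q\in\{0,1\}$, and the process equals the indicator that no event occurred.

Its drift is $c$ times the sum of the covariances over distinct pairs, so optional stopping proves (7).

**The case $\kappa=0$.** Now $j\to\infty$. Expand $\prod_V(1-w_h(t)+y_h)$ in the $y_h$; all coefficients lie in $[0,1]$. The linear terms have mean zero, and the quadratic terms lose at most $\gamma n^2$ in total.

Let $\beta(i)$ be the supremum of $r$ times a binomial point probability with $i$ trials and parameter $r\le\rho$. Then $\beta\le1$ and $\beta(i)=O(i^{-1/2})$. A negative $y_h$ equals $-b_hr_h$. Hence any product of three or more distinct $y_h$ is at least $-\beta(j-t-1)\sum_Vy_h^2$. Also, $\mathbb E\sigma_h^2\le r_h\mathbb Eb_h\le\beta(j-1)$ at every step.

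Treating the last $i_0$ steps separately, the higher terms lose at most
$$2^nn\Big(\sup_{i\ge i_0}\beta(i)+i_0\,\beta(j-1)\Big),$$
which is $o(1)$ for $i_0=\lceil j^{1/3}\rceil$. Since $\prod_V(1-w_h)\ge e^{-s(0)}-Q(0)$, inequality (7) holds up to $o(1)$ with $\psi(s)=e^{-s}$.

**Conclusion.** In both cases $\psi$ is convex and nonincreasing, and $\mathbb Es(0)\le\delta$. Average over the past, using Jensen's inequality and (6). Handle the classifiers outside $V$ by (5). Letting $N\to\infty$, $\gamma\to0$, $n\to\infty$, $\eta\to0$ and $J\to\infty$, in this order, gives $\Psi_\kappa(\delta)\le1-\psi(\delta)$. $\blacksquare$

## Appendix C. Lines among nearly independent events

Call a family of events *$(p,\gamma)$-regular* if $|\mathbb P[F_a]-p|\le\gamma$ and $|\mathbb P[F_a\cap F_b]-p^2|\le\gamma$ for all $a\ne b$. Three distinct indices form a *line* if $\mathbb P[F_a\cap F_b\cap F_c]\ge p^2-\gamma$.

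**Lemma 8.** *Let $p\in(0,1)$.*

1. *If $\gamma$ is small enough, every pair in a $(p,\gamma)$-regular family lies in at most $1/p-1$ lines.*
2. *If $1/p$ is not a prime power, then for each $\varepsilon>0$ there are $\gamma>0$ and $K_0$ such that every $(p,\gamma)$-regular family of $K\ge K_0$ events has at most $\varepsilon K^2$ lines.*

We use the following form of the growth rate theorem (Geelen, Kung and Whittle, 2009). *Every minor-closed class of matroids satisfies at least one of the following:*

- *it contains all simple matroids of rank two;*
- *it contains all matroids representable over some finite field;*
- *its simple members of rank $\ell$ have $O(\ell^2)$ elements.*

The counting argument that produces our matroids is in the spirit of dimension arguments from model theory (see Bays and Breuillard, 2021).

*Proof.* Suppose that a pair lies in $L-2$ lines for arbitrarily small $\gamma$. A limit of the joint laws gives $L$ events that share a set of probability $p^2$ and are disjoint outside it. Hence $p^2+L(p-p^2)\le1$, that is,
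$$L\le1+1/p.\tag{8}$$
This proves the first claim. We prove the second in three steps.

**Step 1: a minor-closed class.** Let $\mathcal M$ be the class of matroids that admit events $(F_y)$, indexed by their elements, such that $\mathbb P[F_I]=p^{\operatorname{rank}I}$ for every subset $I$. Here $F_I=\bigcap_{y\in I}F_y$. The class is minor-closed, since contracting $y$ amounts to conditioning on $F_y$.

By (8), $\mathcal M$ omits some simple matroid of rank two. Suppose it contains the projective geometry of rank $d$ over $\mathbb F_q$. By inclusion–exclusion and the characteristic polynomial of that geometry, the probability that no event occurs is
$$\sum_I(-1)^{|I|}p^{\operatorname{rank}I}=\prod_{i=0}^{d-1}(1-pq^i).$$
As $1/p$ is not a power of $q$, this is negative for some $d$. The growth rate theorem therefore shows that simple members of $\mathcal M$ of rank $\ell$ have $O(\ell^2)$ elements.

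**Step 2: many configurations.** Suppose that the second claim fails. We then have regular families with $\gamma\to0$, $K\to\infty$ and more than $\varepsilon K^2$ lines.

Call $(a,b,d)$ *good* if there are $c$ and $e$ such that $\{a,b,c\}$ and $\{c,d,e\}$ are lines. By Cauchy–Schwarz over $c$, there are at least $\varepsilon^2K^3$ such quintuples. By the first claim, each good triple arises from at most $p^{-2}$ of them. So a fraction at least $\beta=\varepsilon^2p^2$ of all ordered triples is good.

Fix $\ell\ge3$. For a fraction at least $\beta/2$ of the tuples $(a_1,\dots,a_\ell)\in[K]^\ell$, at least $\frac\beta2\binom\ell3$ increasing triples of positions are good. Along a subsequence, there is thus a fixed set $T$ of at least $\frac\beta2\binom\ell3$ triples of positions that are all good for $\Omega(K^\ell)$ tuples.

Let $E=[\ell]\cup\{c_\tau,e_\tau:\tau\in T\}$ be a set of formal labels. By choosing witnesses, extend each of these tuples to a map $E\to[K]$. This assigns an event $F_y$ to each label $y$. On a line we have $\mathbb P[(F_a\cap F_b)\setminus F_c]\le2\gamma$, so
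$$\mathbb P[F_E]\ge\mathbb P[F_{[\ell]}]-4|T|\gamma.\tag{9}$$

**Step 3: a dense matroid.** Fix a small $\eta>0$. Given an event $C$ with $\mathbb P[C]\ge\eta$, call an index $a$ *free over $C$* if $|\mathbb P[F_a\mid C]-p|\le\eta$. If $n$ indices are not free, then with suitable signs, Cauchy–Schwarz gives
$$n\eta^2\le\mathbb E\Big[\mathbb 1_C\sum_a\pm(\mathbb 1_{F_a}-p)\Big]\le\sqrt{n+3\gamma n^2}.$$
Hence $n\le2/\eta^4$ once $\gamma$ is small. This has two consequences.

- In all but $O(K^{\ell-1})$ tuples, each $a_i$ is free over the intersection of its predecessors. For these, (9) gives $\mathbb P[F_E]\ge(p-\eta)^\ell-o(1)\ge\eta$.
- Only $O(K^{\ell-1})$ maps with $\mathbb P[F_E]\ge\eta$ admit an ordering of $E$ in which fewer than $\ell$ labels are free over the intersection of their predecessors. Indeed, each remaining label has at most $2/\eta^4$ possible values given the earlier ones.

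One of our $\Omega(K^\ell)$ maps avoids both exceptions. Let $K\to\infty$ and then $\eta\to0$, and take a limit of the joint laws on $\{0,1\}^E$.

In the limit, $\mathbb P[F_E]\ge p^\ell$, and in every ordering at least $\ell$ of the successive conditional probabilities equal $p$. The product of all these probabilities is $\mathbb P[F_E]$. So exactly $\ell$ of them equal $p$, and the others equal $1$.

Thus $\mathbb P[F_y\mid F_I]\in\{p,1\}$ for all $y$ and $I$, and the value $1$ persists when $I$ grows. It follows that $\log_p\mathbb P[F_I]$ is the rank function of a matroid in $\mathcal M$. By (9), $[\ell]$ is a basis. The chosen lines are circuits of size three.

For $\tau=(a,b,d)\in T$, the element $e_\tau$ is spanned by $\{a,b,d\}$, but by no two of these elements:

- If $\{a,b\}$ spanned $e_\tau$, it would span $c_\tau$ and $e_\tau$, and hence $d$.
- If $\{a,d\}$ spanned $e_\tau$, it would span $c_\tau$, and hence $b$. The case $\{b,d\}$ is symmetric.

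The $e_\tau$ are therefore pairwise nonparallel. We obtain a simple member of $\mathcal M$ with rank $\ell$ and at least $\frac\beta2\binom\ell3$ elements. For large $\ell$, this contradicts Step 1. $\blacksquare$

## Appendix D. Proof of Theorem 6

The lower bound in the first case is part of Theorem 5. In the second case, take the linear class with $m=d+i$ and $\delta=q^{-i}/(q-1)$. Since $Nq^{-m}<\delta$, a consistent classifier causes a failure. Moreover, $P_{\rm lin}\to\Phi_{1-1/q}(\delta)=\delta-\delta^2/(q+1)+O(\delta^3)$ as $d\to\infty$.

For the upper bounds, put $p=e^{-\kappa}$. By (2), $\mathrm{kl}_h\to\kappa$ uniformly and $\Delta_h\ge p_0\mathrm{kl}_h$. We work in the compact set
$$\mathcal P=\{(a,r):0\le a\le r-p_0\kappa/2,\ r\le\rho\},$$
on which $\mathrm{kl}(a\|r)$ is continuous. When $aj$ is an integer, the standard type estimates give
$$\frac{e^{-j\,\mathrm{kl}(a\|r)}}{j+1}\le\mathrm{Bin}(aj,j,r)\le e^{-j\,\mathrm{kl}(a\|r)}.\tag{10}$$

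**Lemma 9.** *For every $\gamma>0$, there is $c\in(0,\kappa)$ with the following property for all $j\ge1/c$. Take two or three classifiers with risks $r_h$ and integer thresholds $a_hj$, where $(a_h,r_h)\in\mathcal P$ and $|\mathrm{kl}(a_h\|r_h)-\kappa|\le c$. Let $B_h$ be the event that $h$ makes at most $a_hj$ errors on $j$ examples. Suppose that every pair has covariance at least $-c$ and satisfies $\mathbb P[B_h\cap B_{h'}]\le e^{-j(2\kappa-c)}$. Then:*

1. *All covariances lie in $[-\gamma,\gamma]$.*
2. *If $\mathbb P[B_1\cap B_2\cap B_3]>e^{-j(2\kappa+c)}$, then each $1-r_h$ is within $\gamma$ of $p$, and all three classifiers are correct on an example with probability at least $p^2-\gamma$.*

*Proof.* Otherwise, take counterexamples with $c\to0$. Pass to a subsequence along which the parameters converge and the joint law of the error indicators converges to some $P$.

With fixed marginals, $\mathbb P[B_h\cap B_{h'}]$ is affine in the covariance of each single example. The slope is the probability that this example is pivotal for both events, so it lies in $[0,1]$. In particular, the pair probability is nondecreasing in the covariance.

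At covariance $v$, one example has density $1+v\zeta_h\zeta_{h'}$ relative to the independent law, where $\zeta_h=(r_h-\xi_h)/(r_h(1-r_h))$ is uniformly bounded. Under the independent law conditioned on $B_h\cap B_{h'}$, the variables $\zeta_h$ and $\zeta_{h'}$ are independent, with means at least $2p_0\kappa$. For small $v>0$, Jensen's inequality gives
$$\mathbb P[B_h\cap B_{h'}]\ge\mathbb P[B_h]\,\mathbb P[B_{h'}]\exp\big(j(4p_0^2\kappa^2v-O(v^2))\big).$$
With (10) and monotonicity, this rules out a positive limiting covariance. The indicators are therefore pairwise independent under $P$, which gives the first claim.

For the second claim, the method of types and lower semicontinuity give a law $Q$ on $\{0,1\}^3$ with $\mathbb E_Q\xi_h\le a_h$ and $\mathrm{KL}(Q\|P)\le2\kappa$. Define $L_h$ by (4) with $\Delta_h=r_h-a_h$, using the limiting parameters. Then $\mathbb E_Q\ln L_h\ge\kappa$. By pairwise independence, $L_1L_2P$ is a probability law, and
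$$\mathrm{KL}(Q\|L_1L_2P)=\mathrm{KL}(Q\|P)-\mathbb E_Q\ln L_1-\mathbb E_Q\ln L_2\le0.$$
So $Q=L_1L_2P$. By symmetry, $L_1L_2=L_1L_3=L_2L_3$ almost surely under $P$.

If $a_1>0$, then $L_1>0$ and so $L_2=L_3$. This is impossible for independent nonconstant variables. Hence all $a_h$ vanish. It follows that $1-r_h=p$ and $L_h=(1-\xi_h)/p$. The identity $L_1L_2=L_1L_3$ then says that all three classifiers are correct with probability $p^2$. The second claim thus holds far enough along the sequence, a contradiction. $\blacksquare$

We now prove the upper bounds. Let $\theta=1/(q+1)$ if $1/p=q$ is a prime power, and $\theta=1/2$ otherwise.

Fix a small $\varepsilon>0$. Choose $\gamma$ as in the first part of Lemma 8. If $1/p$ is not a prime power, also choose $\gamma$ and $K_0$ as in the second part, with $\varepsilon^5$ in place of $\varepsilon$. Take $c$ from Lemma 9 applied to $\gamma/4$, and set
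$$j=\Big\lceil\frac{\ln(1/\delta)}{\kappa-c/10}\Big\rceil.$$
Below, $o(\cdot)$ refers to $N\to\infty$ followed by $\delta\to0$. All estimates are uniform over classes and distributions.

**Typical classifiers.** Call $h$ *typical* if $x_h\ge0$ and $|x_h/j-\hat r_h|\le j^{-1/3}$. By (3), $\mathbb E[|x_h-j\hat r_h|\mid A_h]=O(\sqrt j)$. So the atypical classifiers have expected total weight $o(\delta)$. A typical classifier satisfies the parameter conditions of Lemma 9 with $a_h=x_h/j$, and (10) gives
$$w_h=e^{-j(\kappa+o(1))}=\delta e^{-j(c/10+o(1))}.\tag{11}$$

From the typical classifiers, remove both members of every pair with correlation at most $-e^{-3\kappa j}$. Call the remaining set $V$. Since $j$ is fixed while $N\to\infty$, Lemma 7 and (11) show that the expected weight removed tends to $0$. Writing $s(U)=\sum_{h\in U}w_h$, we get
$$\mathbb Es(V)=(1-o(1))\delta.\tag{12}$$

From now on, probabilities are conditional on the past. For pairs in $V$, the slope bound in the proof of Lemma 9 gives
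$$\mathbb P[A_h\cap A_{h'}]\ge w_hw_{h'}-je^{-3\kappa j}=(1-o(1))w_hw_{h'}.\tag{13}$$

**The excess of a small group.** Let $X_U$ count the events $A_h$, $h\in U$, that occur. Define $\mathrm{ex}(U)=\mathbb E[(X_U-1)_+\mid\text{past}]$. This quantity is monotone in $U$ and superadditive over disjoint sets. The unconditional probability of $\bigcup_hA_h$ equals $\delta-\mathbb E\,\mathrm{ex}(\mathcal H)$.

We claim that every $U\subseteq V$ with $s=s(U)\le5\delta$ satisfies
$$\mathrm{ex}(U)\ge\theta s^2-O(\varepsilon)\delta^2-o(\delta^2).\tag{14}$$

If some pair in $U$ has probability above $e^{-j(2\kappa-c)}$, then $\mathrm{ex}(U)\gg\delta^2$ and we are done. Otherwise Lemma 9 applies. Let $U_0$ consist of the members of $U$ with $|1-r_h-p|\le\gamma/4$. The events $\{\xi_h=0\}$, $h\in U_0$, form a $(p,\gamma)$-regular family.

By (11), $|U|\le e^{jc/9}$. The triples of $U$ that are not lines of $U_0$ therefore have total probability at most $e^{jc/3-j(2\kappa+c)}=o(\delta^2)$. Also by (11), the sum of $w_hw_{h'}$ over unordered pairs in $U$ is $s^2/2-o(\delta^2)$.

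*The prime power case.* Suppose that a pair occurs, and that every occurring triple containing it is a line. Then $X_U\le q+1$ by Lemma 8. Since
$$(X-1)_+\ge\frac2{q+1}\binom X2\,\mathbb 1[X\le q+1],$$
inequality (14) follows from (13).

*The other case.* Order $U$ by decreasing weight. Then $(X_U-1)_+$ counts the occurring pairs that include the first occurring classifier. By (13), up to $o(\delta^2)$, $\mathrm{ex}(U)$ is at least the sum of $w_hw_{h'}$ over the pairs that are not the last two members of a line. It thus suffices to bound $\sum w_2w_3$ over lines with weights $w_1\ge w_2\ge w_3$.

The lines with $w_3\le\varepsilon w_1$ contribute at most $\varepsilon\sum w_1w_2\le\varepsilon s^2/p$, by the first part of Lemma 8.

Every other line has all its weights in one interval $(\varepsilon^{i+2},\varepsilon^i]$. Suppose $K_i$ members of $U_0$, of total weight $s_i$, have their weights in this interval. Then $K_i\varepsilon^i\le s_i/\varepsilon^2$ and $\sum_is_i\le2s$. By the second part of Lemma 8, the interval contributes at most
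$$(\varepsilon^5K_i^2+K_0^3)\,\varepsilon^{2i}\le\varepsilon s_i^2+K_0^3\varepsilon^{2i}.$$
Summing over the nonempty intervals gives at most $4\varepsilon s^2+O_\varepsilon(\max_U w_h^2)$. The last term is $o(\delta^2)$ by (11), which proves (14).

**Conclusion.** By (11), we can split $V$ into groups of weight between $4\delta$ and $5\delta$, and one remainder of weight below $4\delta$. For small $\varepsilon$ and $\delta$, inequality (14) gives $\mathrm{ex}(U)\ge2\theta\delta\,s(U)$ for each full group. For the remainder, use $s^2\ge2\delta s-\delta^2$. Superadditivity yields
$$\mathrm{ex}(V)\ge2\theta\delta\,s(V)-\theta\delta^2-O(\varepsilon)\delta^2-o(\delta^2).$$
Taking expectations and using (12), we obtain
$$\Psi_\kappa(\delta)\le\delta-\theta\delta^2+O(\varepsilon)\delta^2+o(\delta^2).$$
Since $\varepsilon$ is arbitrary, the theorem follows. $\blacksquare$
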